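# Auctioning Complements and Substitutes without Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer sells several goods that may be complements or substitutes. She knows an upper bound on the marginal value of each good, and she knows that valuations are independent across bidders. She minimizes the worst-case gap between full surplus and revenue over all priors and all $\varepsilon$-equilibria. I show that *separate first-price auctions with personal random reserves* are asymptotically optimal among all mechanisms that secure participation and have equilibria, including package auctions with unrestricted messages. The minimax regret converges to a fraction $e^{1/e-1}\approx0.531$ of the sum of the bounds. The limit is taken with many bidders and many goods: with $I$ bidders and $J$ goods, each with bound one, it covers every $\varepsilon$ between $e^{-o(J)}$ and $o(J/I)$. In exact equilibrium, package auctions lower the fraction to $1/e$, so their advantage rests on exponentially small incentives. With arbitrary correlation across bidders, the fraction under $\varepsilon$-equilibria is asymptotically between $0.531$ and $0.613$.

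## 1 Introduction

Sellers of several goods usually hold one auction per good. Zhang (2022) gives a rationale for this practice. If values are additive and the designer knows only upper bounds on them, then separate second-price auctions with random reserves minimize her worst-case regret among all participation-securing mechanisms. But the main argument for package bidding is that values are not additive. Zhang (2022, footnote 6) therefore asks what the minimax regret mechanism looks like when goods can be complements.

I study a designer who knows that adding good $j$ to any bundle raises a bidder's value by at most $b_j$. Subject to these bounds and free disposal, valuations are arbitrary. A bidder may need many goods to cover a set-up cost, may want only one good, or may choose among many projects that use different goods. Valuations are independent across bidders, but their distributions are unknown and need not be identical. Regret is the full surplus minus the revenue. Let $B$ be the sum of the bounds.

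The answer depends on how literally one takes equilibrium. If bidders respond to every gain, however small, package auctions bring the worst-case regret down to $B/e$, as in the additive case. The auction that does this relies on each bidder reporting a value for every bundle, although the reward for getting any one bundle right may be minute. I therefore ask for a guarantee that survives when bidders overlook gains of at most $\varepsilon$.

The main result is that package bidding then loses its advantage. With many bidders and many small goods, and with $\varepsilon$ small but not exponentially small in the number of goods, the minimax regret is

$$\big(e^{1/e-1}+o(1)\big)B,$$

and separate auctions attain it. No restriction is placed on the size or complexity of the mechanisms with which they are compared.

The auctions work as follows. For each bidder, the designer independently draws a fraction between $1/e$ and $1$. His reserve on every good is that fraction of the good's bound. A bid is scored by its position between the bidder's reserve and the bound. On each good, the highest score wins and the winner pays his bid.

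To see why this works, split each payment into a part that depends only on the score and a markup due to the reserve. The distribution of reserves makes a bidder's expected markup at least the payoff he could obtain with the lowest reserve, up to a small error. If scores on a good tend to be low, the good is easy to win, so this payoff is high and markups are high. If scores tend to be high, the designer collects them directly. The constant $e^{1/e-1}$ is the worst balance between the two sources of revenue.

To see why nothing does better, give each bidder a long list of random packages. Packages of different bidders overlap, which limits revenue. Now give each bidder one more package, chosen so that the new packages fit together perfectly. The full surplus jumps. To a single bidder, however, the new package is one more random draw. Since his payoff is bounded, the average gain from one more draw is tiny in every mechanism. It is therefore an approximate equilibrium for all bidders to ignore their new packages.

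Two restrictions matter. Optimality is asymptotic, although the upper and lower bounds hold with explicit errors in every finite market. The matching upper bound also uses independence across bidders, which Zhang (2022) does not assume. Under arbitrary correlation the lower bound still holds and separate posted prices guarantee about $0.613B$, but I do not determine the exact constant.

After reviewing related work, I set out the model in Section 2 and the approach in Section 3. Section 4 states and proves the main result. Section 5 treats exact equilibrium and additive values. Section 6 discusses the assumptions, and Section 7 concludes.

### 1.1 Related Work

The closest paper is Zhang (2022), from which I take the regret criterion, participation security, and evaluation at the worst equilibrium. The distribution of reserves, and the equal-revenue distribution used against it, come from Bergemann and Schlag (2008). Carroll (2017) and Koçyiğit et al. (2022, 2024) also prove that separate selling is robustly optimal. These separation results all assume additive values. Anunrojwong (2027) solves the minimax regret problem for identical units and dominant-strategy mechanisms. He, Li and Zhong (2024) give prior-free revenue guarantees for an ascending combinatorial auction in terms of order statistics of bundle values.

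A second literature bounds the equilibrium performance of separate auctions. Syrgkanis and Tardos (2013) show that first-price auctions attain a fraction $1-1/e$ of optimal welfare with independent, fractionally subadditive bidders. Hartline, Hoy and Taggart (2014) obtain revenue guarantees for single-dimensional bidders. My comparison between the ease of winning a good and its expected score is their type of argument. Daskalakis et al. (2020) and Cai, Chen and Wu (2023) obtain constant fractions of optimal revenue from separate auctions with reserves or entry fees, assuming known priors and independence across goods. Here the prior is unknown, dependence across goods is arbitrary, and the constant is asymptotically exact.

Roughgarden (2014) proves welfare lower bounds for approximate equilibria of mechanisms with limited message spaces. His bounds hold even under complete information. Mine uses private information, concerns revenue, and allows any message space. Hiding a partition among random packages is a standard device in communication complexity (Nisan, 2002; Dobzinski, Nisan and Schapira, 2010). Holzman et al. (2004) study equilibria of the Vickrey–Clarke–Groves (VCG) mechanism in which bidders omit packages, and Bichler et al. (2014) study missing bids in the laboratory. Lemma 3 shows that, in approximate equilibrium, no mechanism rules out such omissions.

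Finally, recovering surplus by integrating quantity against a random price appears in Likhodedov and Sandholm (2005) and Balcan, Blum and Mansour (2008). Du (2018) obtains revenue guarantees from deviations that shift a message by one step. Lemma 1 combines these two ideas.

## 2 Model

There are goods $\mathcal J=\{1,\dots,J\}$ and risk-neutral bidders $\mathcal I=\{1,\dots,I\}$ with quasilinear preferences. The designer knows bounds $b_j>0$. Write

$$b(S)=\sum_{j\in S}b_j,\qquad B=b(\mathcal J),\qquad H=\sum_j (b_j/B)^2 .$$

The index $H$ equals $1/J$ when the bounds are equal. Let $V$ be the set of valuations $v:2^{\mathcal J}\to\mathbb R$ with $v(\emptyset)=0$ and

$$0\le v(S\cup\{j\})-v(S)\le b_j\quad\text{for all }S\text{ and }j. \tag{1}$$

In particular, $v(S)\le b(S)$, and $v(S')\ge v(S)-b(S\setminus S')$ whenever $S'\subseteq S$. The full surplus at a profile $\mathbf v=(v_1,\dots,v_I)$ is $W(\mathbf v)=\max\sum_i v_i(S_i)$, where the maximum is over disjoint bundles. Each bidder knows his own valuation. The bidders share an independent prior $\pi=\pi_1\times\dots\times\pi_I$ on $V^I$, which the designer does not know.

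A *mechanism* $\mathcal M$ gives each bidder a standard Borel message space $M_i$. It maps message profiles measurably to a lottery over disjoint bundles and to expected payments $t_i$. Payments may be negative. They are bounded, with a bound that may depend on the mechanism.

A strategy is a measurable map $\sigma_i:V\to\Delta(M_i)$. A profile $\sigma$ is an *$\varepsilon$-equilibrium* under $\pi$ if, for each $i$ and almost every $v_i$, no message raises bidder $i$'s expected payoff given $v_i$ by more than $\varepsilon$. An *exact equilibrium* has $\varepsilon=0$.

I call a mechanism *admissible* if it has two properties.

1. It secures participation: each bidder has a message that gives him a nonnegative payoff whatever the others send.
2. It has an exact equilibrium under every independent prior.

The second property prevents a guarantee from holding vacuously. It is satisfied by dominant-strategy mechanisms and by all mechanisms with finitely many messages (Milgrom and Weber, 1985).

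The expected regret is $ER(\mathcal M,\pi,\sigma)=\mathbb E[W(\mathbf v)-\sum_i t_i]$. The *regret cap* $GER_\varepsilon(\mathcal M)$ is its supremum over independent priors and their $\varepsilon$-equilibria. The *minimax regret* is

$$R_\varepsilon=\inf_{\mathcal M\text{ admissible}}GER_\varepsilon(\mathcal M).$$

Throughout, $\rho=e^{1/e-1}$.

## 3 Methodology

I first bound the regret cap of one mechanism from above. This requires only two kinds of deviation, so there is no need to solve for its equilibria.

For the lower bound, nature moves in two stages. It starts from a fixed prior under which every exact equilibrium of every admissible mechanism has low revenue. After seeing the mechanism, it raises the bidders' valuations in such a way that the original messages remain $\varepsilon$-optimal. Revenue is unchanged while the full surplus rises. The resulting regret matches the upper bound in the limit.

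## 4 Main Result

I define the mechanism in Section 4.1 and nature's starting prior in Section 4.2. Section 4.3 states the theorem, and Section 4.4 proves it.

### 4.1 Separate First-price Auctions with Personal Random Reserves

Fix an integer $K\ge1$. Let $\theta_k=(1+1/K)^{-k}$ for $k=0,\dots,K$, and let $a=\theta_K$. Since $(1+1/K)^K\le e\le(1+1/K)^{K+1}$,

$$\theta_{k-1}-\theta_k=\frac{\theta_k}{K},\qquad \frac1e\le a\le\frac1e+\frac1K. \tag{2}$$

The mechanism $\mathcal M^K$ has three parts.

- **Reserves.** Each bidder $i$ is assigned a *level* $k_i$, uniform on $\{1,\dots,K\}$ and independent across bidders. His reserve on good $j$ is $\theta_{k_i}b_j$.
- **Bids.** For each good and each possible level, a bidder either abstains or names a *score* $s\in\{0,1/K,\dots,1\}$. At level $k$, score $s$ on good $j$ stands for the bid $b_j[\theta_k+(1-\theta_k)s]$. Only the entries for his realized level are used.
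- **Outcome.** Each good goes to the highest score, with ties broken by index, and the winner pays his bid. A good on which everyone abstains is unsold.

One can think of each bidder as being told his reserves privately before he bids. The auctions are linked only in that his level is the same in all of them. As $K$ grows, the distribution of $\theta_{k_i}$ converges to the density $1/\theta$ on $[1/e,1]$. Messages are finite in number and abstaining secures participation, so $\mathcal M^K$ is admissible.

A winning bid splits into two parts:

$$b_j[\theta_k+(1-\theta_k)s]=\underbrace{b_js}_{\text{score payment}}+\underbrace{\theta_kb_j(1-s)}_{\text{markup}}. \tag{3}$$

### 4.2 Joint Distribution

Fix integers $1\le n\le I$ and $N\ge1$, and let $d=B/n$. The prior $\pi^{n,N}$ is built in four steps. All draws are independent.

***Step 1: Selection.*** Bidders $i>n$ value every bundle at zero. The remaining steps concern bidders $i\le n$.

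***Step 2: Set-up costs.*** Draw $x_i\in[1/e,1]$ with $\Pr(x_i\ge x)=1/(ex)$. This distribution has density $1/(ex^2)$ below $1$, an atom of $1/e$ at $1$, and mean $2/e$. Bidder $i$'s set-up cost is $\rho d(1-x_i)$.

***Step 3: Lists.*** A *random package* contains each good independently with probability $1/n$. Draw random packages $T_i^1,\dots,T_i^N$ and a length $N_i$ uniform on $\{1,\dots,N\}$. Bidder $i$'s list is $L_i=(T_i^1,\dots,T_i^{N_i})$.

***Step 4: Valuations.*** Writing $z^+=\max\{z,0\}$, let

$$\phi_{x,T}(S)=\big(b(S\cap T)-\rho d(1-x)\big)^+,\qquad v_i(S)=\max_{T\in L_i}\phi_{x_i,T}(S). \tag{4}$$

Thus a bidder can pay his set-up cost to run one project from his list, and the project earns $b_j$ from each of its goods that he holds. Each $\phi_{x,T}$ belongs to $V$, and $V$ is closed under maxima, so $v_i\in V$.

### 4.3 Formal Statement: Theorem 1

**Theorem 1.** *For all $\varepsilon>0$ and all integers $K\ge1$ and $1\le n\le I$,*

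$$\rho-\frac{3}{2n}-\sqrt{\frac{nH}{2}\ln\Big(2+\frac{n^2B}{\varepsilon}\Big)}\;\le\;\frac{R_\varepsilon}{B}\;\le\;\frac{GER_\varepsilon(\mathcal M^K)}{B}\;\le\;\rho+\frac2K+\frac{IK\varepsilon}{B}.$$

*Consequently, consider any sequence of problems with*

$$I\to\infty,\qquad I\varepsilon/B\to0,\qquad H\ln(B/\varepsilon)\to0, \tag{5}$$

*and let $K=\lceil\sqrt{B/(I\varepsilon)}\,\rceil$. Then $R_\varepsilon/B$ and $GER_\varepsilon(\mathcal M^K)/B$ both converge to $\rho=e^{1/e-1}$.*

When every $b_j=1$ and $I,J\to\infty$, condition (5) says that $\varepsilon$ lies between $e^{-o(J)}$ and $o(J/I)$.

### 4.4 Proof of Theorem 1

#### 4.4.1 Upper Bound on Regret for $\mathcal M^K$

**Proposition 1.** *For all $\varepsilon\ge0$, $GER_\varepsilon(\mathcal M^K)\le\rho B+2B/K+IK\varepsilon$.*

I begin with the markups. Fix a bidder, his valuation, and the distribution of the others' messages. Let $u_k^*$ be the highest expected payoff he can obtain conditional on having level $k$.

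**Lemma 1.** *If his possibly random message is $\varepsilon$-optimal, his expected total markup is at least $u_K^*-K\varepsilon$.*

*Proof.* Conditional on level $k$, let $u_k$ be his expected payoff. Let $h_k$ be the conditional expectation of $\sum_j b_j(1-s_j)$, where the sum is over the goods he wins and $s_j$ is his score. By (3), his expected markup is $\sum_{k=1}^K\theta_kh_k/K$. Entries for different levels can be chosen separately, so $\varepsilon$-optimality gives

$$\sum_{k=1}^K(u_k^*-u_k)\le K\varepsilon .$$

Define $u_0^*$ in the same way for a hypothetical level $0$. At that level he pays $b_j$ for every good he wins, so $u_0^*=0$.

Suppose he uses his level-$k$ scores at level $k-1$. He wins the same goods, because only scores determine the winners. By (2) and (3), his expected payment rises by $(\theta_{k-1}-\theta_k)h_k=\theta_kh_k/K$. Hence $u_{k-1}^*\ge u_k-\theta_kh_k/K$. Summing over $k$,

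$$\sum_{k=1}^K\frac{\theta_kh_k}{K}\ge\sum_{k=1}^K(u_k-u_{k-1}^*)=u_K^*-\sum_{k=1}^K(u_k^*-u_k)\ge u_K^*-K\varepsilon.\qquad\blacksquare$$

*Proof of Proposition 1.* Fix an independent prior and an $\varepsilon$-equilibrium. Let $p_j$ be the winning score on good $j$, with $p_j=0$ if the good is unsold. Define

$$A_j=\max_{s\in\{0,1/K,\dots,1\}}(1-s)\Pr(p_j<s),$$

and let $s_j$ attain the maximum.

*Score payments.* For $0\le t<1-1/K$, the smallest score $s>t$ satisfies $s\le t+1/K<1$. Therefore

$$\Pr(p_j\le t)=\Pr(p_j<s)\le\frac{A_j}{1-t-1/K}.$$

Integrating over $t$, with the convention $0\ln0=0$,

$$\mathbb E[p_j]\ge1-\frac1K-\int_0^1\min\Big\{1,\frac{A_j}{w}\Big\}dw=1-\frac1K-A_j+A_j\ln A_j. \tag{6}$$

*Markups.* Fix a bidder $i$, a valuation $v_i$, and any bundle $S$. Suppose that at level $K$ he names score $s_j$ on each $j\in S$ and abstains elsewhere. By independence, the distribution of the others' scores does not depend on $v_i$ or on his level. Their scores never exceed $p_j$, so he wins $j$ with probability at least $\Pr(p_j<s_j)$.

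By (1), each good in $S$ that he loses reduces his value by at most $b_j$. Each good that he wins costs $b_j[1-(1-a)(1-s_j)]$. Thus his best payoff at level $K$ satisfies

$$u_{i,K}^*(v_i)\ge v_i(S)-\sum_{j\in S}b_j\big[1-(1-a)A_j\big].$$

This holds for every $S$, and the brackets are nonnegative. Applying it to the bundles of an efficient allocation at $\mathbf v$ gives

$$\sum_iu_{i,K}^*(v_i)\ge W(\mathbf v)-\sum_jb_j\big[1-(1-a)A_j\big]. \tag{7}$$

*Total.* Expected revenue is $\sum_jb_j\mathbb E[p_j]$ plus the expected markups. By Lemma 1, (6) and (7),

$$ER\le\sum_jb_j\Big[aA_j-A_j\ln A_j+\frac1K\Big]+IK\varepsilon .$$

The function $A\mapsto aA-A\ln A$ has maximum $e^{a-1}$. By (2) and $a\le1$, we have $e^{a-1}\le\rho+1/K$. $\blacksquare$

**Remark 1.** Proposition 1 also holds when valuations are independent conditional on a signal that all bidders observe: apply it to each realization of the signal. In particular, it covers every joint distribution when the bidders know one another's valuations.

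#### 4.4.2 Lower Bound on Regret for All Admissible Mechanisms

**Proposition 2.** *For every admissible $\mathcal M$, every $\varepsilon>0$ and every $1\le n\le I$,*

$$\frac{GER_\varepsilon(\mathcal M)}{B}\ge\rho-\frac{3}{2n}-\sqrt{\frac{nH}{2}\ln\Big(2+\frac{n^2B}{\varepsilon}\Big)}.$$

I use a standard consequence of Hoeffding's lemma and the sub-Gaussian maximal inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2). Suppose each of $Y_1,\dots,Y_m$ has the form $\sum_jb_j\xi_j$ with independent Bernoulli variables $\xi_j$. The $Y_\ell$ may be arbitrarily dependent on one another. Then

$$\mathbb E\Big[\max_{\ell}\,(Y_\ell-\mathbb EY_\ell)\Big]\le B\sqrt{\tfrac12H\ln m}. \tag{8}$$

**Lemma 2.** *In any exact equilibrium of an admissible mechanism under $\pi^{n,N}$, expected revenue is at most*

$$B\Big[1-2\rho+\frac{2\rho}{e}+\frac1{2n}+\sqrt{\tfrac12nH\ln(N+1)}\Big].$$

*Proof.* By participation security, bidders $i>n$ pay at most zero in expectation.

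Fix $i\le n$ and his list, and let $g_i(S)=\max_{T\in L_i}b(S\cap T)$. With parameter $x$, his valuation is $(g_i-\rho d(1-x))^+$. Let $U(x)$ be the supremum of his expected payoff against the others' equilibrium messages. By independence, the distribution of those messages does not depend on $x$. The function $U$ is therefore Lipschitz, and it is nonnegative by participation security.

Call him *active* if the bundle $S_i$ he receives satisfies $g_i(S_i)>\rho d(1-x)$. Let $Q(x)$ be the equilibrium probability of this event. Any type $x'$ can imitate type $x$, so for almost every $x$ and all $x'$,

$$U(x')\ge U(x)+\rho d\,(x'-x)\,Q(x).$$

Hence $U'(x)=\rho d\,Q(x)$ almost everywhere, and

$$\mathbb E[U(x_i)]\ge\int_{1/e}^1\frac{\rho d\,Q(x)}{ex}\,dx=\rho d\,\mathbb E\big[x_iQ(x_i)\mathbf 1\{x_i<1\}\big].$$

His expected payment is his expected value minus his expected payoff. Averaging over lists, and using $(1-x)+x\mathbf 1\{x<1\}=\mathbf 1\{x<1\}$, gives

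$$\mathbb E[t_i]\le\mathbb E\Big[\mathbf 1\{i\text{ active}\}\big(g_i(S_i)-\rho d\,\mathbf 1\{x_i<1\}\big)\Big].$$

Let $C$ be the set of active bidders. The expected number of bidders with $x_i=1$ is $n/e$, so

$$\mathbb E\Big[\sum_it_i\Big]\le\mathbb E\Big[\sum_{i\in C}g_i(S_i)-\rho d\,|C|\Big]+\frac{\rho B}{e}. \tag{9}$$

It remains to account for the overlap between packages. A *selection* chooses, for each $i\le n$, either one index $\ell_i\in\{1,\dots,N\}$ or none. There are $(N+1)^n$ selections. For each, let $Y=b(\bigcup_iT_i^{\ell_i})$, where the union is over the chosen packages. Because the bundles $S_i$ are disjoint, $\sum_{i\in C}g_i(S_i)\le Y$ for some selection of $|C|$ packages.

A fixed selection of $r$ packages covers each good independently with probability $1-(1-1/n)^r$. Since $0\le e^{-1/n}-(1-1/n)\le1/(2n^2)$ and $r\le n$,

$$\mathbb E[Y]\le B\Big[1-e^{-r/n}+\frac1{2n}\Big].$$

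Applying (8) to all selections, the expectation on the right of (9) is at most

$$B\Big[\max_{y\ge0}\big(1-e^{-y}-\rho y\big)+\frac1{2n}+\sqrt{\tfrac12nH\ln(N+1)}\Big].$$

The maximum is attained at $y=1-1/e$, where $e^{-y}=\rho$. It equals $1-2\rho+\rho/e$. Substituting into (9) proves the lemma. $\blacksquare$

The next lemma raises the surplus without changing behavior.

**Lemma 3.** *Let $\sigma$ be an exact equilibrium of any mechanism under $\pi^{n,N}$, and let $\varepsilon>0$. There is an independent prior $\hat\pi$ with an $\varepsilon$-equilibrium that has the same distribution of message profiles as $\sigma$, and*

$$\mathbb E_{\hat\pi}[W]\ge n\,\mathbb E[\phi_{x,T}(T)]-\frac{nB^2}{N\varepsilon}.$$

*Here $x$ is drawn as in Step 2, and $T$ is an independent random package.*

*Proof.* For any valuation $v$, let $U_i(v)$ be the supremum of bidder $i$'s expected payoff against the others' messages under $\sigma$. The function $U_i$ is nondecreasing in $v$ and $1$-Lipschitz in the maximum norm.

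For $i\le n$, write $\omega_i=(x_i,L_i)$, and let $v(\omega_i)$ be the valuation in (4). For a package $P$, let $v(\omega_i,P)$ be the valuation obtained by appending $P$ to the list. The gain from this addition is

$$\Gamma_i(\omega_i,P)=U_i(v(\omega_i,P))-U_i(v(\omega_i))\ge0.$$

*One more package is worth little.* Let $\alpha_\ell$ be the expectation of $U_i$ when the list consists of exactly $\ell$ independent random packages. Suppose $P$ is a further independent random package. The length of the list is uniform, so the gains telescope:

$$\mathbb E[\Gamma_i(\omega_i,P)]=\frac1N\sum_{\ell=1}^N(\alpha_{\ell+1}-\alpha_\ell)=\frac{\alpha_{N+1}-\alpha_1}{N}\le\frac BN .$$

The last step uses that all valuations take values in $[0,B]$. By Markov's inequality, $\Gamma_i(\omega_i,P)>\varepsilon$ with probability at most $B/(N\varepsilon)$.

*The new packages can fit together.* Assign each good independently and uniformly to one of the bidders $1,\dots,n$, independently of all other draws. This gives a partition $(P_1,\dots,P_n)$ in which each $P_i$ is a random package. Hence

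$$\mathbb E\Big[\sum_{i\le n}\phi_{x_i,P_i}(P_i)\,\mathbf 1\{\Gamma_i(\omega_i,P_i)\le\varepsilon\}\Big]\ge n\,\mathbb E[\phi_{x,T}(T)]-\frac{nB^2}{N\varepsilon}. \tag{10}$$

Fix one partition for which (10) holds with the expectation taken over the $\omega_i$ alone. Define

$$\hat v_i=\begin{cases}v(\omega_i,P_i)&\text{if }\Gamma_i(\omega_i,P_i)\le\varepsilon,\\ v(\omega_i)&\text{otherwise,}\end{cases}$$

and leave bidders $i>n$ unchanged. Let $\hat\pi$ be the distribution of $\hat{\mathbf v}$. The partition is fixed and $\hat v_i$ depends only on $\omega_i$, so $\hat\pi$ is independent. Since $W(\hat{\mathbf v})\ge\sum_{i\le n}\hat v_i(P_i)$, the surplus bound follows from (10).

*Ignoring them is an $\varepsilon$-equilibrium.* Given $\hat v_i$, let bidder $i\le n$ draw $\omega_i$ from its conditional distribution and then play $\sigma_i(v(\omega_i))$. Let the other bidders play as before. Messages remain independent across bidders and have the same marginals as under $\sigma$. Their joint distribution is therefore unchanged, and so are the functions $U_i$. Because $\hat v_i\ge v(\omega_i)$, playing $\sigma_i(v(\omega_i))$ almost surely gives bidder $i$ an expected payoff of at least

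$$U_i(v(\omega_i))\ge U_i(\hat v_i)-\varepsilon .$$

Bidders $i>n$ still play exact best responses. $\blacksquare$

*Proof of Proposition 2.* Let $N=\lceil n^2B/\varepsilon\rceil$. By admissibility, there is an exact equilibrium under $\pi^{n,N}$. Apply Lemma 3 to it. Since $\mathbb E[b(T)]=d$ and $\mathbb E[x]=2/e$,

$$\mathbb E_{\hat\pi}[W]\ge B\Big[1-\rho+\frac{2\rho}{e}-\frac1n\Big].$$

Payments depend only on messages, so the revenue bound of Lemma 2 still applies. Subtracting it and using $N+1\le2+n^2B/\varepsilon$ gives the claim. $\blacksquare$

Propositions 1 and 2 give the inequalities in Theorem 1. Under (5), the stated $K$ satisfies $K\to\infty$ and $IK\varepsilon/B\to0$, so the upper bound converges to $\rho$. Condition (5) also implies $B/\varepsilon\to\infty$ and $H\to0$. For each fixed $n$, the lower bound therefore converges to $\rho-3/(2n)$. Since $I\to\infty$, the integer $n$ can be taken arbitrarily large. This proves Theorem 1. $\blacksquare$

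**Remark 2.** The proof of Lemma 3 does not use the form of $\phi_{x,T}$ in (4). It applies to any family of valuations with values in $[0,B]$, provided the allowed class of valuations contains their maxima.

## 5 Special Cases

The model departs from Zhang (2022) by allowing non-additive values and approximate equilibria. This section shows that neither departure alone moves the constant away from $1/e$.

Both lower bounds below follow from Zhang (2022, Proposition 2). That result provides an independent prior over additive valuations in $V$ under which every exact equilibrium of every participation-securing mechanism has regret at least $B/e$.

### 5.1 Exact Equilibrium: $\varepsilon=0$

**Proposition 3.** *$R_0=B/e$. The upper bound also holds for correlated priors and for valuations that satisfy only $0\le v(S)\le b(S)$.*

*Proof.* Draw one $\theta$ with density $1/\theta$ on $[1/e,1]$. Choose disjoint bundles that attain

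$$\Phi(\theta)=\max\sum_i\big[v_i(S_i)-\theta b(S_i)\big].$$

Charge bidder $i$ the reserve $\theta b(S_i)$ plus his VCG payment for this objective, which is nonnegative. Truthful reporting is dominant, and reporting zero secures participation.

The function $\Phi$ is piecewise linear, with slope $-\sum_ib(S_i)$ almost everywhere, and $\Phi(1)=0$. Expected revenue under truthful reporting is thus at least

$$\int_{1/e}^1\theta\,\big(-\Phi'(\theta)\big)\frac{d\theta}{\theta}=\Phi(1/e)\ge W(\mathbf v)-B/e.$$

To remove other equilibria, use the following procedure instead with probability $\eta>0$ (Becker, DeGroot and Marschak, 1964). Choose a bidder, a bundle and a price in $[0,B]$ uniformly at random, and sell him the bundle if his reported value exceeds the price. Every misreport is now strictly worse than the truth. The only equilibrium is truthful, and regret is at most $B/e+\eta B$. Let $\eta\to0$. $\blacksquare$

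### 5.2 Additive Values

**Proposition 4.** *If valuations are known to be additive, then $B/e\le R_\varepsilon\le B/e+2B/K+IK\varepsilon$ for all $K\ge1$ and $\varepsilon\ge0$.*

*Proof.* Draw one level $k$ uniformly from $\{1,\dots,K\}$. In a fixed order, let each bidder buy any remaining goods at prices $\theta_kb_j$. A message specifies a purchase for each level and each remaining set, so the mechanism is admissible.

Let $w_j=\max_iv_i(\{j\})/b_j$, and call good $j$ *underpriced* if $w_j\ge\theta_{k-1}$. If every underpriced good were sold, (2) shows that expected revenue from good $j$ would be at least

$$b_j\sum_{k:\,\theta_{k-1}\le w_j}(\theta_{k-1}-\theta_k)\ge b_j\Big(w_j-a-\frac1K\Big).$$

When an underpriced good stays unsold, some bidder has passed up a gain of at least $1/K$ times its price. By additivity, each bidder passes up at most $\varepsilon$ in expectation. The expected revenue lost in this way is therefore at most $IK\varepsilon$. Summing over goods and using (2) completes the proof. $\blacksquare$

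## 6 Discussion

### 6.1 Solution Concept

Theorem 1 is insensitive to the precise definition of approximate equilibrium. The upper bound needs only that each bidder's gain from deviating be at most $\varepsilon$ on average over his valuations. In the lower bound, almost every message that is sent is $\varepsilon$-optimal for the valuation sending it. The only mistake a bidder makes is to ignore one package.

Large payments cannot correct this mistake. The gain from one more package is controlled by the range of the valuations, whatever the size of the transfers. The proof also lets the designer choose the exact equilibrium from which nature starts.

### 6.2 Correlated Values

If nature may choose any prior on $V^I$, Proposition 2 continues to hold, because independent priors remain available. The proof of Proposition 1 no longer applies, since the competition a bidder expects can depend on his valuation. Separate posted prices give a weaker guarantee. The accounting for sold and unsold goods follows Feldman, Gravin and Lucier (2015).

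Draw independent levels as in $\mathcal M^K$, and let $s=(1-a)/(2-a)$. In a fixed order, let each bidder $i$ buy any remaining goods at prices $b_j[\theta_{k_i}+(1-\theta_{k_i})s]$. A message specifies a purchase for each of his levels and each remaining set.

**Proposition 5.** *Under every prior on $V^I$, every $\varepsilon$-equilibrium of this mechanism has regret at most $\frac{e}{2e-1}B+B/K+IK\varepsilon$.*

*Proof.* Let $X_i$ be the set of goods available to bidder $i$. It is unaffected by his level and his message. The proof of Lemma 1 therefore applies, using the distribution of $X_i$ conditional on $v_i$.

Let $(S_i^*)$ be an efficient allocation that assigns every good. At level $K$, bidder $i$ can buy his best subset of $X_i$. This is at least as good as buying $S_i^*\cap X_i$, which by (1) yields at least

$$v_i(S_i^*)-b(S_i^*)+(1-a)(1-s)\,b(S_i^*\cap X_i).$$

Every $X_i$ contains the set $X$ of goods that are never sold, and $(1-a)(1-s)=s$. By Lemma 1, expected markups are at least $\mathbb E[W]-B+s\,\mathbb E[b(X)]-IK\varepsilon$. Score payments equal $s(B-b(X))$. Regret is thus at most $(1-s)B+IK\varepsilon$. Finally, (2) gives $1-s=1/(2-a)\le\frac{e}{2e-1}+\frac1K$. $\blacksquare$

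Under (5), the minimax regret for arbitrary priors thus lies between $(\rho-o(1))B$ and $(\frac{e}{2e-1}+o(1))B$, where $\frac{e}{2e-1}\approx0.613$.

### 6.3 Bounds on Total Values Only

Suppose the designer knows only that valuations are monotone and satisfy $0\le v(S)\le b(S)$. Losing one good can then destroy the value of a whole package. By Proposition 3, this costs her nothing in exact equilibrium. In approximate equilibrium, her guarantee becomes asymptotically no better than that of selling nothing.

**Proposition 6.** *For this larger class of valuations, $R_\varepsilon/B\to1$ under (5).*

*Proof.* Selling nothing has regret at most $B$. For the converse, fix $n$ and let $N=\lceil n^2B/\varepsilon\rceil$. Replace $\phi_{x,T}$ in (4) by $\phi_T(S)=b(T)\mathbf 1\{T\subseteq S\}$.

Two independent random packages are disjoint with probability $(1-1/n^2)^J\le e^{-1/(n^2H)}$, since $J\ge1/H$. If no two of the $nN$ packages are disjoint, at most one bidder can receive positive value. By participation security, equilibrium revenue under the starting prior is at most the expected full surplus. By (8), it is therefore at most

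$$B\Big[\frac1n+\sqrt{\tfrac12H\ln(nN)}+n^2N^2e^{-1/(n^2H)}\Big].$$

The last two terms in the bracket vanish under (5). Lemma 3 and Remark 2 give an $\varepsilon$-equilibrium with the same revenue and expected full surplus at least $B-B/n$. Hence $\liminf R_\varepsilon/B\ge1-2/n$ for every $n$. $\blacksquare$

## 7 Concluding Remarks

With independent bidders and bounded marginal values, separate auctions remain asymptotically minimax optimal when goods can be complements or substitutes, provided the guarantee must survive small optimization errors. The optimal format keeps the familiar distribution of random reserves, draws one reserve fraction for each bidder, and ranks bids relative to those reserves. Under the conditions of Theorem 1, no admissible package auction improves on it by a fixed fraction of the total bound.

Three questions remain open: the exact minimax regret in approximate equilibrium with few bidders, its value when the bounds differ across bidders, and the limiting constant under arbitrary correlation.
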